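\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,bm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\x}{\bm{x}}
\newcommand{\Kb}{\bar{\bm{K}}}
\newcommand{\sw}{\sigma_{\omega}}
\newcommand{\bd}{\beta_{\delta}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Ex}{\mathrm{E}}

\begin{document}

\title{One Error or Two? A Short Proof of the Prediction Guarantee for Error-Informed Gaussian Processes in Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selective cooperative learning saves computation by discarding samples and models, and a prediction guarantee must account for both.
This paper gives a short, self-contained proof of the guarantee of Yang, Dai, Cheng, Huang, and Shi for error-informed Gaussian processes (EIGP).
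The original argument estimates the regression error and the truncation error separately.
We treat their sum as one Gaussian vector and bound its variance by completing a square.
No uniform error bound, covering argument, or Gershgorin estimate is needed, and the error radii are unchanged.
The original statement leaves one parameter, $\delta_n$, unspecified.
We recover the stated confidence levels whenever $\delta_n$ is at most the nominal failure probability of one model, and for every $\delta_n$ if the noise variance is at most four times the prior variance.
For all parameter values, we determine the exact worst-case failure probability of one model.
Examples show that some condition on the parameters is unavoidable, and that the guarantee does not extend to queries chosen from the measurements.
\end{abstract}

\section{Introduction}
\IEEEPARstart{G}{aussian} process (GP) regression is widely used for learning in multi-agent systems (MASs), in part because its predictions come with a description of their error~\cite{rasmussen}.
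Such descriptions can be carried over from individual models to aggregated ones~\cite{lederer2023}.
The error-informed GP (EIGP) framework of Yang \emph{et al.}~\cite{eigp,eigpJournal} adds two kinds of selection.
Each model drops from its posterior mean the samples that are weakly correlated with the query, and each agent weights its neighbors by a score computed from their residuals.
The main theorem on EIGP, \cite[Theorem~1]{eigp}, bounds the resulting error for each agent and for the whole network.\footnote{All comments on statements and proofs refer to the extended version~\cite{eigp}.}

The proof in~\cite{eigp}, which is the only one known to us, divides the error into two parts.
For the truncation error, every omitted residual is divided again into a regression error and a noise term.
These are handled by a uniform GP error bound, a union bound over the omitted samples, and a chi-square inequality for the stacked noise.
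For the error of the full posterior mean, the uniform bound is combined with the monotonicity of the posterior variance and the Gershgorin circle theorem.
The uniform bound in turn rests on a covering of the domain and on continuity estimates for the unknown function, the posterior mean, and the posterior standard deviation~\cite{ledererUniform}.

A more direct route is suggested by classical kriging, where the mean squared error of a linear predictor is a quadratic function of its coefficients~\cite{stein}.
This function is the usual tool for studying mismatched models~\cite{sollich} and covariance tapering~\cite{furrer}.
Bounding its minimum by inserting trial coefficients is a standard device in scattered data approximation~\cite{wu}.
The local variance bound that we obtain in this way is also known; see \cite[Corollary~3.1]{ledererVariance}, where it is credited to~\cite{shekhar}.
We claim none of these tools as new.
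Our observation is that a single such quadratic function replaces both lemmas of~\cite{eigp}.

The contributions are threefold.
Firstly, we prove the EIGP guarantee with its original radii, by evaluating this function at two vectors and applying elementary Gaussian tail bounds.
Secondly, the same computation gives a radius that grows with the square root of the number of omitted samples, whereas the original radius grows linearly.
Lastly, we settle two points left implicit in the original statement, namely the role of the parameter $\delta_n$ and the dependence of the query on the data.

Section~\ref{sec_prelim} describes the setting.
Section~\ref{sec_main} recalls EIGP and contains the complete proof.
Section~\ref{sec_examples} presents examples that mark the limits of the guarantee; they are not used in the proof.
Section~\ref{sec_conclusion} concludes.

\section{Preliminaries and Problem Statement}\label{sec_prelim}
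\subsection{Notation and Graph Theory}
The Euclidean norm is $\|\cdot\|$, the identity matrix is $\bm{I}$, and $\bm{A}\succeq\bm{B}$ means that $\bm{A}-\bm{B}$ is positive semidefinite.
The random variable $\chi_d$ is the norm of a standard Gaussian vector in $\mathbb{R}^d$.
The agents are the nodes $\mathcal{V}=\{1,\dots,n\}$ of an undirected graph, and $\bar{\mathcal{N}}_i$ consists of agent $i$ and its neighbors.

\subsection{Objective}
All agents estimate the same function $\bm{f}=[f^1,\dots,f^d]^\top$ on a bounded domain $\mathbb{X}\subset\mathbb{R}^m$.
Agent $s$ supplies a local prediction $\tilde{\bm{\mu}}_s(\x)$, and agent $i$ forms
\begin{equation}\label{eq_agg}
\hat{\bm{f}}_i(\x)=\sum_{s\in\bar{\mathcal{N}}_i}w_{is}(\x)\tilde{\bm{\mu}}_s(\x).
\end{equation}
The task is to bound the local, aggregated, and network-wide errors at a given time $t_k$, which is suppressed in the notation.

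\subsection{Gaussian Process Regression}\label{subsec_gp}
\subsubsection{Training Dataset}
Agent $s$ stores pairs $(\x_{s,p},\bm{y}_{s,p})$ for $p=1,\dots,N_s$.
\begin{assumption}\label{ass_data}
The outputs are $y^j_{s,p}=f^j(\x_{s,p})+\omega^j_{s,p}$.
The noise terms are zero-mean Gaussian with variance $\sw^2>0$, independent of each other and of $\bm{f}$.
\end{assumption}

Training inputs and queries are regarded as given, and probabilities refer to $\bm{f}$ and the noise.
By conditioning, the results also apply to random inputs and queries that are jointly independent of $\bm{f}$ and the noise.
The deletion rule of~\cite{eigp} uses only inputs, so it preserves this independence.
The same convention is implicit in~\cite{eigp}, where the noise at the omitted samples is taken to be i.i.d.\ Gaussian.
Section~\ref{subsec_adaptive} shows that it cannot be dropped.

\subsubsection{Prediction with GPs}
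The prior is specified as follows.
\begin{assumption}\label{ass_gp}
The components $f^1,\dots,f^d$ are independent zero-mean GPs with a common kernel $\kappa\ge0$ satisfying $\kappa(\x,\x)=\kappa_0>0$ for all $\x\in\mathbb{X}$.
\end{assumption}

The Cauchy--Schwarz inequality gives $\kappa\le\kappa_0$.
In~\cite{eigp}, the kernel is also isotropic and Lipschitz, which we do not need.
Independence across output dimensions is used there in the proof of Lemma~1.

For an agent $s$ and a query $\x$, put $\bm{k}=[\kappa(\x,\x_{s,p})]_p$, $\bm{y}^j=[y^j_{s,p}]_p$, $\bm{K}=[\kappa(\x_{s,p},\x_{s,p'})]_{p,p'}$, and $\Kb=\bm{K}+\sw^2\bm{I}$.
Thus $\Kb$ is the covariance matrix of $\bm{y}^j$, and $\bm{k}$ is the covariance of $\bm{y}^j$ with $f^j(\x)$.
The posterior mean and variance are
\begin{equation}\label{eq_post}
\mu_s^j(\x)=\bm{k}^\top\Kb^{-1}\bm{y}^j,\qquad
\sigma_s^2(\x)=\kappa_0-\bm{k}^\top\Kb^{-1}\bm{k}.
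\end{equation}

\section{Error-Informed Cooperative Learning}\label{sec_main}
\subsection{Error-Informed Prediction Quantification}
We first recall the definitions of~\cite{eigp}.
Fix a threshold $\rho\in[0,\kappa_0]$, which may depend on the agent, its inputs, and the query.
The retained indices are $\mathbb{I}_s=\{p:k_p\ge\rho\}$.
Write $a_s=|\mathbb{I}_s|$ and $b_s=N_s-a_s$ for the numbers of retained and omitted samples.
With the residuals $e^j_{s,p}=\mu_s^j(\x_{s,p})-y^j_{s,p}$, the local prediction has components
\begin{equation}\label{eq_trunc}
\tilde{\mu}_s^j(\x)=-\sw^{-2}\sum_{p\in\mathbb{I}_s}k_p\,e^j_{s,p}.
\end{equation}
For $\tau>0$ and $\delta,\delta_n\in(0,1)$, set $\delta_x=1-(1-\delta)^d$ and
\begin{align}
\bd&=2\sum_{l=1}^m\log\Big(\frac{\sqrt m}{2\tau}(\bar{x}^l-\underline{x}^l)+1\Big)-2\log\delta,\label{eq_beta}\\
q&=\Big(d+2\sqrt{d\log\delta_n^{-1}}+2\log\delta_n^{-1}\Big)^{1/2},\\
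\lambda&=2\sqrt{d\bd\kappa_0}+\sw q,\label{eq_lambda}
\end{align}
where $\bar{x}^l-\underline{x}^l$ is the width of $\mathbb{X}$ in coordinate $l$.
The score of model $s$ is $\varepsilon_s=\sw^2\|\tilde{\bm{\mu}}_s\|/(\lambda\rho b_s)$.
Its error radius is $\tilde{\eta}_s=\varepsilon_s^{-1}\|\tilde{\bm{\mu}}_s\|+\eta_s$, where
\begin{equation}
\eta_s=2\sqrt{d\bd v_s},\qquad
v_s=\kappa_0-\frac{a_s\rho^2}{a_s\kappa_0+\sw^2}.
\end{equation}
The measurements cancel in this radius:
\begin{equation}\label{eq_radius}
\tilde{\eta}_s(\x)=\frac{\lambda\rho b_s}{\sw^2}+2\sqrt{d\bd v_s}.
\end{equation}
We also use \eqref{eq_radius} when the score is zero or undefined.

Since the radius is not random, it suffices to compare it with the standard deviation of the error.
Let $\bm{u}$ be the omitted part of $\bm{k}$, that is, $u_p=k_p$ for $p\notin\mathbb{I}_s$ and $u_p=0$ otherwise.

\begin{lemma}\label{lem_law}
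Under Assumptions~\ref{ass_data} and~\ref{ass_gp}, the components of $\tilde{\bm{\mu}}_s(\x)-\bm{f}(\x)$ are independent zero-mean Gaussian variables with variance
\begin{equation}\label{eq_var}
\xi_s^2=\sigma_s^2(\x)+\bm{u}^\top\Kb^{-1}\bm{u}\le v_s+\frac{\rho^2b_s}{\sw^2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The residual vector is $\bm{K}\Kb^{-1}\bm{y}^j-\bm{y}^j=-\sw^2\Kb^{-1}\bm{y}^j$, so \eqref{eq_trunc} reads
\begin{equation}\label{eq_linear}
\tilde{\mu}_s^j(\x)=(\bm{k}-\bm{u})^\top\Kb^{-1}\bm{y}^j.
\end{equation}
The errors are therefore zero-mean Gaussian and independent across $j$.
For any $\bm{c}\in\mathbb{R}^{N_s}$, completing the square gives
\begin{align}
&\Ex\big(\bm{c}^\top\bm{y}^j-f^j(\x)\big)^2
=\kappa_0-2\bm{c}^\top\bm{k}+\bm{c}^\top\Kb\bm{c}\label{eq_Q1}\\
&\qquad=\sigma_s^2(\x)+(\Kb\bm{c}-\bm{k})^\top\Kb^{-1}(\Kb\bm{c}-\bm{k}).\label{eq_Q2}
\end{align}
First take $\bm{c}=\Kb^{-1}(\bm{k}-\bm{u})$.
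Then \eqref{eq_Q2} is the equality in \eqref{eq_var}.
Its last term is at most $\rho^2b_s/\sw^2$, because $\Kb\succeq\sw^2\bm{I}$ and the $b_s$ omitted kernel values lie in $[0,\rho)$.

Next take $c_p=h:=\rho/(a_s\kappa_0+\sw^2)$ on $\mathbb{I}_s$ and $c_p=0$ elsewhere.
The expression \eqref{eq_Q2} is at least $\sigma_s^2(\x)$.
In \eqref{eq_Q1}, use $k_p\ge\rho$ on $\mathbb{I}_s$ and $\kappa\le\kappa_0$ to obtain
\[
\sigma_s^2(\x)\le\kappa_0-2ha_s\rho+h^2a_s(a_s\kappa_0+\sw^2)=v_s.
\]
This completes the proof.
\end{IEEEproof}

\subsection{Aggregation Weights}
Greedy EIGP gives weight one to a single member of $\bar{\mathcal{N}}_i$ with the largest score.
Adaptive EIGP selects a subset of $\bar{\mathcal{N}}_i$ and normalizes the numbers
\[
\tilde{w}_{is}^{\,\nu}\Big(\sigma_s^{-2}(\x)\log\frac{\kappa_0+\sw^2}{\sigma_s^2(\x)}\Big)^{1-\nu}\ge0
\]
to sum to one over that subset.
Here $\nu\in[0,1]$, and $\tilde{w}_{is}\in[0,1]$ is computed from the scores.
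Neither the scores nor the posterior variances depend on the output dimension.
Hence both rules, whenever they are defined, have the form \eqref{eq_agg} with
\begin{equation}\label{eq_convex}
w_{is}(\x)\ge0,\qquad\sum_{s\in\bar{\mathcal{N}}_i}w_{is}(\x)=1.
\end{equation}
Only \eqref{eq_convex} is used below, and the weights may depend on the measurements in any way.
The aggregated radius is
\begin{equation}\label{eq_hateta}
\hat{\eta}_i(\x)=\sum_{s\in\bar{\mathcal{N}}_i}w_{is}(\x)\tilde{\eta}_s(\x).
\end{equation}

\subsection{Prediction Guarantee}
Two standard tail bounds turn the variance estimate into a confidence statement.
The second is due to Laurent and Massart~\cite{laurent}.
We include the proofs for completeness.

\begin{lemma}\label{lem_tail}
$\Prob(\chi_d>\sqrt{d\bd})\le\delta_x$ and $\Prob(\chi_d>q)\le\delta_n$.
\end{lemma}
\begin{IEEEproof}
A standard Gaussian variable $g$ satisfies
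\[
\Prob(|g|>t)=\sqrt{2/\pi}\int_0^\infty e^{-(t+z)^2/2}\,dz\le e^{-t^2/2}
\]
for $t\ge0$.
Since $\bd\ge2\log\delta^{-1}$, all of $d$ independent copies lie in $[-\sqrt{\bd},\sqrt{\bd}]$ with probability at least $(1-\delta)^d$.
This gives the first bound.

For the second, put $t^2=d^{-1}\log\delta_n^{-1}$ with $t>0$, and $z=q^2/d=1+2t+2t^2\le e^{2t}$.
Markov's inequality, with $\Ex\,e^{(1-1/z)\chi_d^2/2}=z^{d/2}$, yields
$\Prob(\chi_d^2>dz)\le(ze^{1-z})^{d/2}\le e^{-dt^2}=\delta_n$.
\end{IEEEproof}

\begin{theorem}\label{thm_main}
Let Assumptions~\ref{ass_data} and~\ref{ass_gp} hold, and let the weights satisfy \eqref{eq_convex}.
For any $\tau>0$ and $\delta,\delta_n\in(0,1)$, define
\[
r=\min\big\{2\sqrt{d\bd},\ \lambda/\sw\big\},\qquad\delta_*=\Prob(\chi_d>r).
\]
For each agent $i$ and each query $\x$, the bounds
\begin{align}
\|\tilde{\bm{\mu}}_i(\x)-\bm{f}(\x)\|&\le\tilde{\eta}_i(\x),\label{eq_local}\\
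\|\hat{\bm{f}}_i(\x)-\bm{f}(\x)\|&\le\hat{\eta}_i(\x)\label{eq_agent}
\end{align}
hold with probability at least $1-\delta_*$ and $1-n\delta_*$, respectively.
For any queries $\x_1,\dots,\x_n$, the network bound
\begin{equation}\label{eq_network}
\sum_{i=1}^n\|\hat{\bm{f}}_i(\x_i)-\bm{f}(\x_i)\|^2\le\sum_{i=1}^n\hat{\eta}_i^2(\x_i)
\end{equation}
holds with probability at least $1-n^2\delta_*$.

In all cases, $\delta_*\le\max\{\delta_x,\delta_n\}$.
If $\delta_n\le\delta_x$ or $\sw^2\le4\kappa_0$, then $\delta_*\le\delta_x$, so the three probabilities are at least $1-\delta_x$, $1-n\delta_x$, and $1-n^2\delta_x$.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem_law}, $\|\tilde{\bm{\mu}}_s(\x)-\bm{f}(\x)\|$ has the law of $\xi_s\chi_d$.
Since $\sqrt{b_s}\le b_s$ for an integer $b_s\ge0$, \eqref{eq_var} and \eqref{eq_radius} give
\[
r\xi_s\le r\sqrt{v_s}+r\rho b_s/\sw\le\tilde{\eta}_s(\x).
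\]
Hence \eqref{eq_local} fails with probability at most $\delta_*$.

If \eqref{eq_local} holds at $\x$ for every member of $\bar{\mathcal{N}}_i$, then \eqref{eq_convex} implies
\[
\|\hat{\bm{f}}_i(\x)-\bm{f}(\x)\|\le\sum_{s\in\bar{\mathcal{N}}_i}w_{is}(\x)\|\tilde{\bm{\mu}}_s(\x)-\bm{f}(\x)\|\le\hat{\eta}_i(\x).
\]
A union bound over at most $n$ models proves \eqref{eq_agent}.
A further union bound over the $n$ pairs $(i,\x_i)$ proves \eqref{eq_network}.

Finally, \eqref{eq_lambda} shows that $r\ge\min\{\sqrt{d\bd},q\}$ always, and that $r\ge\sqrt{d\bd}$ if $\sw^2\le4\kappa_0$.
Lemma~\ref{lem_tail} gives the stated bounds on $\delta_*$.
\end{IEEEproof}

\begin{remark}\label{rem_relation}
Inequalities \eqref{eq_local}--\eqref{eq_network}, at levels $1-\delta_x$, $1-n\delta_x$, and $1-n^2\delta_x$, are the three conclusions of \cite[Theorem~1]{eigp} and its proof.
The printed statement uses $\tilde{\bm{\mu}}_i$ for both the local and the aggregated prediction, and both readings are covered here.
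We take \eqref{eq_hateta} from the proof given there, reading the index of the summand as $s$ where $i$ is printed.
The printed theorem places no condition on $\delta_n$, although the radius depends on it: the failure probability of the noise estimate in its Lemma~1 is not carried into the final union bound.
Section~\ref{subsec_toy} shows that the statement is false for unrestricted parameters, and that $\delta_*$ is the exact replacement for $\delta_x$ in the local bound.
The residual identity behind \eqref{eq_linear} and the passage from \eqref{eq_local} to \eqref{eq_network} are as in~\cite{eigp}.
The simplification lies in the proof of \eqref{eq_local}.
\end{remark}

\begin{remark}
If the noise variance differs between agents, the proof applies with $\delta_*$ replaced by its largest value over the agents.
For $\sw^2\le4\kappa_0$, the first part of the proof of Lemma~\ref{lem_tail} also bounds all $d$ components of the local error by $\tilde{\eta}_s/\sqrt d$, with probability at least $1-\delta_x$.
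Separate weights may then be used in each output dimension, with radius $\sum_s w_{is}^j\tilde{\eta}_s/\sqrt d$ in dimension $j$.
\end{remark}

\begin{remark}
By the same two lemmas, $\tilde{\eta}_s$ can be replaced throughout by
\[
\sqrt{2d\log(1/\delta)\,\big(v_s+\rho^2b_s/\sw^2\big)},
\]
and the levels $1-\delta_x$, $1-n\delta_x$, and $1-n^2\delta_x$ then hold for all parameter values.
This radius involves neither $\tau$, $\delta_n$, nor the size of $\mathbb{X}$.
It grows like $\sqrt{b_s}$, and it never exceeds $\tilde{\eta}_s$ when $\sw^2\le4\kappa_0$.
\end{remark}

\section{Analytical Demonstration}\label{sec_examples}
Theorem~\ref{thm_main} makes the role of $\delta_n$ explicit and treats the query as given.
We now show that the guarantee is false if either qualification is removed.
The examples use one agent, so \eqref{eq_local}--\eqref{eq_network} coincide, and we omit the agent index.
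The kernel is $\kappa(\x,\x')=\kappa_0\exp(-\|\x-\x'\|^2/(2\ell^2))$, which satisfies all assumptions of~\cite{eigp}.

\subsection{Toy Example}\label{subsec_toy}
\begin{property}\label{prop_sharp}
Let $\mathbb{X}$ have nonempty interior, and fix all parameters except $\rho$.
The supremum of the failure probability of \eqref{eq_local}, over training inputs, queries, and thresholds, equals $\delta_*$.
\end{property}
\begin{IEEEproof}
The failure probability is $\Prob(\chi_d>\tilde{\eta}/\xi)$, and we have shown that $\tilde{\eta}/\xi\ge r$.
It remains to approach each of the two numbers whose minimum is $r$.
Take an interior point $\x$ and $\rho=\kappa_0$.

With a single sample at $\x$, we have $b=0$ and $\xi^2=v$.
Hence $\tilde{\eta}/\xi=2\sqrt{d\bd}$.

Now place $a$ samples at $\x$ and one at $\x'\ne\x$.
Then $b=1$ and $v=\kappa_0\sw^2/(a\kappa_0+\sw^2)$.
As $\x'\to\x$, the matrix $\Kb$ tends to $\kappa_0\bm{1}\bm{1}^\top+\sw^2\bm{I}$, where $\bm{1}$ is the all-ones vector.
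Therefore
\[
\bm{u}^\top\Kb^{-1}\bm{u}\to\frac{\kappa_0^2}{\sw^2}\Big(1-\frac{\kappa_0}{(a+1)\kappa_0+\sw^2}\Big).
\]
Next let $a\to\infty$.
Since $0\le\sigma^2(\x)\le v\to0$, we get $\xi\to\kappa_0/\sw$ and $\tilde{\eta}\to\lambda\kappa_0/\sw^2$.
Thus $\tilde{\eta}/\xi\to\lambda/\sw$.
\end{IEEEproof}

For this kernel, the three conclusions listed in Remark~\ref{rem_relation} therefore hold in every configuration if and only if $\delta_*\le\delta_x$.
For a case in which they fail, take $d=m=1$, $\mathbb{X}=[0,1]$, $\tau=1/2$, $\kappa_0=1$, $\sw=100$, $\delta=10^{-3}$, and $\delta_n=e^{-1}$.
These values also meet the side condition of \cite[Lemma~1]{eigp}.
Here $\bd=2\log2000$ and
\[
r=\sqrt5+0.02\sqrt{2\log2000}<2.32.
\]
Consequently $\delta_*>0.02$, whereas $\delta_x=0.001$.

\subsection{Data-Dependent Queries}\label{subsec_adaptive}
The covering term in \eqref{eq_beta} may suggest that \eqref{eq_local} holds at all queries simultaneously.
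No fixed choice of the parameters achieves this.

\begin{property}\label{prop_adaptive}
Let $d=1$ and $\mathbb{X}=[-1,1]^2$, and fix all parameters except $\rho$.
Place $N\ge2$ equally spaced inputs on the unit circle.
There are a nonrandom threshold $\rho$ and a query $\x^*$, chosen from the measurements, such that \eqref{eq_local} fails at $\x^*$ with probability tending to one as $N\to\infty$.
\end{property}
\begin{IEEEproof}
Denote the inputs by $\x_1,\dots,\x_N$.
The input farthest from $-\x_p$ is $\x_p$.
Let $\rho$ be the second smallest kernel value at this query, which by symmetry does not depend on $p$.
Then only sample $p$ is omitted at $-\x_p$, and
\[
\tilde{\eta}(-\x_p)\le\lambda\kappa_0/\sw^2+2\sqrt{\bd\kappa_0}
\]
for all $p$ and $N$.
Put $\bm{\alpha}=\Kb^{-1}\bm{y}$, let $p^*$ maximize $|\alpha_p|$, and set $\x^*=-\x_{p^*}$.
By \eqref{eq_linear},
\begin{equation}\label{eq_bad}
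\tilde{\mu}(\x^*)-f(\x^*)=\big(\mu(\x^*)-f(\x^*)\big)-\kappa_0e^{-2/\ell^2}\alpha_{p^*}.
\end{equation}
Each $\mu(-\x_p)-f(-\x_p)$ has variance at most $\kappa_0$.
It is jointly Gaussian with $\bm{y}$ and uncorrelated with it, hence independent of it.
The first term on the right of \eqref{eq_bad} therefore has second moment at most $\kappa_0$.

The Gaussian vector $\bm{\alpha}$ has precision matrix $\Kb$.
Given its other entries, each $\alpha_p$ is thus Gaussian with variance $1/(\kappa_0+\sw^2)$.
For any $M>0$, it lies in $[-M,M]$ with conditional probability at most $\gamma=\Prob(\chi_1\le M\sqrt{\kappa_0+\sw^2})<1$.
Successive conditioning gives $\Prob(|\alpha_{p^*}|\le M)\le\gamma^N\to0$.
Hence the absolute value of \eqref{eq_bad} diverges in probability, while the radius stays bounded.
\end{IEEEproof}

Dependence of the query on $f$ alone can also destroy the bound.
With $d=1$, one sample $y$, and $\rho=0$, the radius is $2\sqrt{\bd\kappa_0}$ for every length scale $\ell$, and $|\tilde{\mu}|\le|y|$ everywhere.
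As $\ell\to0$, the values of $f$ at any finite set of distinct points become independent, so $\max_{\mathbb{X}}|f|$ diverges in probability.
A query at the maximizer then violates \eqref{eq_local} with probability tending to one.

\section{Conclusion}\label{sec_conclusion}
The local EIGP prediction is linear in the measurements, and its error radius does not depend on them.
The prediction guarantee therefore reduces to a variance estimate, which follows from one completed square.
This proves the guarantee with its original radii and identifies the exact worst-case failure probability of a single model.

We have not determined whether the factors $n$ and $n^2$ are optimal for the greedy and adaptive weights.
In addition, Property~\ref{prop_adaptive} shows that a guarantee for arbitrary queries generated in closed loop would require a different radius.

\begin{thebibliography}{99}
\bibitem{rasmussen}
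C.~E. Rasmussen and C.~K.~I. Williams, \emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.

\bibitem{lederer2023}
A.~Lederer, Z.~Yang, J.~Jiao, and S.~Hirche, ``Cooperative control of uncertain multiagent systems via distributed Gaussian processes,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~5, pp.~3091--3098, 2023.

\bibitem{eigp}
Z.~Yang, X.~Dai, J.~Cheng, Y.~Huang, and P.~Shi, ``Quality or quantity? Error-informed selective online learning with Gaussian processes in multi-agent systems: Extended version,'' arXiv:2601.14275, 2026.

\bibitem{eigpJournal}
Z.~Yang, X.~Dai, J.~Cheng, Y.~Huang, and P.~Shi, ``Quality or quantity? Error-informed selective online learning with Gaussian processes in multi-agent systems,'' \emph{IEEE/CAA J. Autom. Sinica}, vol.~13, no.~6, pp.~1325--1338, 2026.

\bibitem{ledererUniform}
A.~Lederer, J.~Umlauft, and S.~Hirche, ``Uniform error bounds for Gaussian process regression with application to safe control,'' in \emph{Advances in Neural Information Processing Systems}, vol.~32, 2019.

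\bibitem{stein}
M.~L. Stein, \emph{Interpolation of Spatial Data: Some Theory for Kriging}. Springer, 1999.

\bibitem{sollich}
P.~Sollich, ``Gaussian process regression with mismatched models,'' arXiv:cond-mat/0106475, 2001.

\bibitem{furrer}
R.~Furrer, M.~G. Genton, and D.~Nychka, ``Covariance tapering for interpolation of large spatial datasets,'' \emph{J. Comput. Graph. Statist.}, vol.~15, no.~3, pp.~502--523, 2006.

\bibitem{wu}
Z.~Wu and R.~Schaback, ``Local error estimates for radial basis function interpolation of scattered data,'' \emph{IMA J. Numer. Anal.}, vol.~13, no.~1, pp.~13--27, 1993.

\bibitem{ledererVariance}
A.~Lederer, J.~Umlauft, and S.~Hirche, ``Posterior variance analysis of Gaussian processes with application to average learning curves,'' arXiv:1906.01404, 2019.

\bibitem{shekhar}
S.~Shekhar and T.~Javidi, ``Gaussian process bandits with adaptive discretization,'' \emph{Electron. J. Statist.}, vol.~12, no.~2, pp.~3829--3874, 2018.

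\bibitem{laurent}
B.~Laurent and P.~Massart, ``Adaptive estimation of a quadratic functional by model selection,'' \emph{Ann. Statist.}, vol.~28, no.~5, pp.~1302--1338, 2000.
\end{thebibliography}

\end{document}
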